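# A Short Proof and a Correction of the In-Order Delay Bound for Transport Layer Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When packets must be delivered in order, one unrecovered loss delays everything behind it. Cloud, Leith, and Médard gave a lower bound on the expected in-order delay of a systematic network code with coded retransmissions. We obtain their formulas by averaging one pathwise inequality, in place of three lemmas and four separate timing analyses. The argument covers all parameters of their model and any conditional law for the position of the first loss in a generation. With the law they prescribe, it gives their theorem exactly. Independent erasures produce a different law, however, and we show that the printed bound can then fail when no redundancy is sent. With the true law, the bound always holds. We also prove the printed bound, unchanged, for independent erasures of rate $\epsilon$, provided the redundancy is at least $1/(1-\epsilon)$ and each retransmitted packet takes one slot to send.

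## I. Introduction

A reliable transport protocol holds a packet at the receiver until all earlier packets have been recovered. Recovery by retransmission costs a round trip, which is often too long for a streaming application. Cloud, Leith, and Médard [1] studied a scheme that appends coded packets to each generation of data and retransmits only when these do not suffice. Their main result [1, Theorem 4] is a lower bound on the expected in-order delay.

This paper gives a short proof of that result. A packet waits for its own slot, for its own generation if a loss has occurred there, and for earlier generations. Any one of these waits bounds its delay from below. We select one by a single rule and average over the generation. No generating functions are needed, and no lemma of [1] is assumed.

The proof also isolates a difficulty with the statement. The bound involves the number $S$ of information packets received before the first loss, conditioned on the number $Y$ of rounds the generation needs. The law prescribed for it in [1, (8)] is not the one produced by independent erasures. Writing $R$ for the redundancy and $\epsilon$ for the erasure probability, we establish the following within the model of [1].

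- The bound holds for all parameters, whatever the law of $S$ given $Y$, when its formulas are evaluated with that law (Theorem 1). With the prescribed law this is [1, Theorem 4]. With the true law it is a corrected bound for the erasure channel.
- The printed bound holds on the erasure channel if $R\ge 1/(1-\epsilon)$ and retransmitted packets take one slot each (Theorem 3). This range of $R$ contains the one used for the delay curves of [1, Fig. 4].
- The printed bound can fail on the erasure channel when $R=1$, so it cannot be proved there without some restriction.

We do not determine the exact set of parameters with $1<R<1/(1-\epsilon)$ for which the printed bound holds on the erasure channel. The corrected bound covers all of them.

Section II discusses earlier work, and Sections III and IV set up the model and notation. Section V contains the short proof, and Section VI extends it to higher moments. Sections VII and VIII, on which the short proof does not depend, treat the printed bound on the erasure channel. Section IX concludes.

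## II. Related Work

Expressing a resequencing delay through a maximum of independent completion times is a standard device. See Rosberg and Shacham [3] for selective repeat ARQ and Xia and Tse [4] for random network delays. Ghaderi and Towsley [5] apply it to both ARQ and block coding. Karzand et al. [6] analyze the in-order delay of a different, sliding-window code by renewal methods.

The closest work is [1], whose scheme is also the subject of [2]. All equation numbers we quote refer to [1]. The variables $Y,Z,S,V$ are taken from there, as is the choice of which wait to charge to each packet. The derivation in [1] finds the law of $Z$ by a binomial summation and the moments of $S$ and $V$ from two moment generating functions. It then evaluates four delivery scenarios separately. Our contribution is to replace these steps by one inequality and one sum, and to examine the prescribed law of $S$. For the latter we use the classical fact that the likelihood ratio order implies the usual stochastic order [7], whose one-line proof is included.

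## III. Coding Algorithm and System Model

A slot lasts $t_s$ seconds and the propagation delay is $t_p$. Put $T=2t_p/t_s$, so that the bandwidth-delay product is $T+1$ packets. A generation has $k$ information packets. Its first round consists of these packets followed by $r=n-k$ coded packets, where $n=Rk\ge k$ is an integer. As in [1], we assume $n<T+1$ and set
$$b=\lceil (T+1)/n\rceil,\qquad N=b-1\ge1 .$$

The rest of the model is also that of [1].

- First rounds follow one another without gaps and are not displaced by retransmissions. The observed generation has at least $N$ predecessors.
- Packets are erased independently with probability $\epsilon\in(0,1)$, and we write $\rho=1-\epsilon$. An erased information packet is recovered exactly when $k$ packets of its generation have arrived.
- Feedback reaches the sender $T$ slots after a round ends. If $l>0$ degrees of freedom are missing, a round of $n_l\ge l$ coded packets begins at once. Here $n_l$ is $Rl$, rounded by any rule that depends only on $l$ and independent randomness.

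To obtain a lower bound, [1] neglects the time taken to send retransmissions and ignores all but $N$ predecessors. Sections IV–VI are valid with or without these two idealizations.

Start the clock when the observed generation begins. Its $i$th packet is delivered at a time that we write as $t_p+X_it_s$, so the packet's delay is
$$D_i=t_p+(X_i-i+1)\,t_s .$$
The delay $D$ is $D_i$ for a uniformly chosen $i\in\{1,\dots,k\}$.

Let $Y$ be the number of rounds the observed generation needs. Let $Y_j$ be the number needed by the generation that began $jn$ slots earlier. Let $S$ count the observed generation's information packets received before the first erasure, with $S=k$ if none of them is erased. Define
$$c_1=k+1,\qquad c_y=n+(y-1)T\quad(y\ge2).$$

Suppose a generation loses an information packet and needs $y$ rounds. Apart from the final propagation delay, it takes at least $c_y$ slots to decode. For $y=1$ it needs a coded packet, and for $y>1$ it needs a full first round and $y-1$ feedback delays. Until then the lost packet and all later packets are blocked. Hence
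$$X_i\ge i,\qquad X_i\ge c_Y\ \text{ if } S<i,\qquad X_i\ge c_{Y_j}-jn\ \text{ if } Y_j>1,\ 1\le j\le N. \tag{1}$$

## IV. Preliminaries

The number of missing degrees of freedom is a Markov chain that starts at $k$ and moves from $l$ to $(l-\mathrm{Bin}(n_l,\rho))^+$. If $P$ is its transition matrix, then $F_y:=\Pr\{Y\le y\}=[P^y]_{k0}$ and $p_Y(y)=F_y-F_{y-1}$. Each round completes the generation with probability at least $\rho^k$, so $Y$ has all moments. The variables $Y_j$ are independent copies of $Y$ and are independent of $(S,Y)$.

Let $Z=\max_{1\le j\le N}Y_j$, and let $V+1$ be the least $j$ attaining the maximum. By independence,
$$p_Z(z)=F_z^N-F_{z-1}^N,\qquad \Pr\{Z=z,V=v\}=F_{z-1}^{\,v}\,p_Y(z)\,F_z^{\,N-1-v}.$$
Thus, given $Z=z>1$, the variable $V$ is geometric with ratio $F_{z-1}/F_z$, truncated to $\{0,\dots,N-1\}$. Its mean is
$$\bar v_z=\frac{F_{z-1}}{p_Y(z)}-\frac{NF_{z-1}^N}{p_Z(z)} .$$

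Let $\mu=(\mu_y)_{y\ge1}$ be any family of laws for $S$ given $Y=y$. Write $\sigma_y$ and $\tau_y$ for the first and second moments of $\mu_y$, and $\mathbb E_\mu$ for expectation under this family. Two families are of interest.

*The prescribed law $\mu^*$.* Put $\alpha_i=1-\rho^i$. The law in [1, (8)] is
$$\mu_1^*\{S<i\}=\alpha_i,\qquad \mu_y^*\{S<i\}=\alpha_i/\alpha_k\quad(y>1),\qquad 1\le i\le k. \tag{2}$$
Summing tails gives the moments used in [1]:
$$\sigma_1=\sum_{i=1}^k\rho^i=\frac{\rho\alpha_k}{\epsilon},\qquad 
\tau_1=\sum_{i=1}^k(2i-1)\rho^i=\frac{2\rho\,(1-(1+k\epsilon)\rho^k)}{\epsilon^2}-\sigma_1 .$$
For $y>1$, removing the atom at $k$ gives $\sigma_y=(\sigma_1-k\rho^k)/\alpha_k$ and $\tau_y=(\tau_1-k^2\rho^k)/\alpha_k$.

*The true law.* On the erasure channel, $S=k$ forces $Y=1$. For $s<k$ we have $\Pr\{S=s\}=\epsilon\rho^s$ and
$$\Pr\{Y=y\mid S=s\}=\sum_{m}\binom{t}{m}\epsilon^m\rho^{\,t-m}\,h_y(m),\qquad t=n-s-1. \tag{3}$$
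Here $m$ counts the further erasures in the first round. The factor $h_y(m)$ is the probability that the chain started at $(m+1-r)^+$ first reaches $0$ after $y-1$ steps. Bayes' rule then gives $\mu_y$.

The two families differ. For example, when $R=1$ the event $Y=1$ forces $S=k$, contrary to (2).

## V. Expected In-Order Delivery Delay

Define
$$A_i=\begin{cases} i, & Z=1,\\ (Z-1)T-Vn, & Z>1,\end{cases}
\qquad
W_i=\begin{cases} c_Y, & S<i \text{ and } Y\ge Z,\\ A_i, & \text{otherwise.}\end{cases}$$
For $Z>1$ we have $A_i=c_Z-(V+1)n$, which is the last bound in (1) with $j=V+1$. So $W_i$ is always one of the bounds in (1), and
$$D_i\ \ge\ w_i:=t_p+(W_i-i+1)\,t_s . \tag{4}$$

It remains to average (4). Let $K=S$ if $Y\ge Z$, and $K=k$ otherwise. Then
$$\sum_{i=1}^kW_i=\sum_{i=1}^KA_i+(k-K)\,c_Y .$$
Condition on $Y=y$ and $Z=z$. Then $S$ has law $\mu_y$ and is independent of $V$. With $\beta_z=(z-1)T-n\bar v_z$, the conditional mean of $\frac1k\sum_iw_i$ is therefore
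$$\bar d_{y,z}=t_p-\frac{k-1}{2}\,t_s+\frac{t_s}{k}\cdot
\begin{cases}
\frac12(\tau_y+\sigma_y)+(k-\sigma_y)c_y, & z=1,\\
\sigma_y\beta_z+(k-\sigma_y)c_y, & 1<z\le y,\\
k\beta_z, & z>y .
\end{cases} \tag{5}$$

This completes the argument. To recognize the formulas of [1], substitute $c_y$, $\beta_z$ and $Tt_s=2t_p$ in (5):
$$\bar d_{y,z}=\begin{cases}
t_p+\dfrac{\tau_1-(2k+1)\sigma_1+k(k+3)}{2k}\,t_s, & y=z=1,\\[2mm]
\Big(2y-1-\dfrac{2(y-1)\sigma_y}{k}\Big)t_p+\Big(\dfrac{\tau_y-(2n-1)\sigma_y}{2k}+n-\dfrac{k-1}{2}\Big)t_s, & y>z=1,\\[2mm]
(2z-1)\,t_p-\Big(n\bar v_z+\dfrac{k-1}{2}\Big)t_s, & z>y,\\[2mm]
\Big(2y-1+\dfrac{2(z-y)\sigma_y}{k}\Big)t_p-\Big(\dfrac{n(\bar v_z+1)\sigma_y}{k}-n+\dfrac{k-1}{2}\Big)t_s, & y\ge z>1 .
\end{cases}$$
For $\mu=\mu^*$ these are (26), (28), (30) and (32) of [1], in that order. Averaging over the independent variables $Y$ and $Z$ gives the result.

**Theorem 1.** *Suppose the delivery times satisfy (1), the variables $Y_1,\dots,Y_N$ are independent copies of $Y$ and independent of $(S,Y)$, and $S$ given $Y=y$ has law $\mu_y$. Then*
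$$\mathbb E[D]\ \ge\ L(\mu):=\sum_{z\ge1}\sum_{y\ge1}\bar d_{y,z}\,p_Y(y)\,p_Z(z)=\frac1k\sum_{i=1}^k\mathbb E_\mu[w_i].$$
*If $S$ is assigned the law $\mu^*$, as in [1], this is [1, Theorem 4]. If $\mu$ is the true law given by (3), it is a bound for the erasure channel, valid for all parameters in Section III.*

## VI. Higher Moments of the Delay

The quantity $w_i$ is positive. Indeed, $c_y\ge k\ge i$, and for $Z>1$,
$$A_i-i+1\ \ge\ T-(N-1)n-k+1\ \ge\ T+1-Nn\ >\ 0 .$$
We may therefore raise (4) to any positive power. Under the hypotheses of Theorem 1,
$$\mathbb E[D^m]\ \ge\ \frac1k\sum_{i=1}^k\mathbb E_\mu[w_i^m]\qquad(m\ge1).$$
For $m=2$ this is the unexpanded form of the calculation behind [1, Theorem 5]. We make no claim about the expanded coefficients printed there.

## VII. The Printed Bound on the Erasure Channel

We now show when $L(\mu^*)$ is a lower bound even though $S$ has its true law. The derivation in [1] does not address this step. In this section we assume that each retransmitted packet takes one slot, and that $R\ge1/\rho$. The second condition is equivalent to $r\ge n\epsilon$, and it implies $r\ge1$.

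Fix $i\in\{1,\dots,k\}$ and put
$$q^*=\alpha_i/\alpha_k,\qquad q_y=\Pr\{S<i\mid Y=y\},\qquad \varphi=\Pr\{S<i\mid Y>1\}.$$

**Lemma 2.** *If $R\ge1/\rho$, then*

*(a) $q_y\ge q^*$ for every $y>1$;*

*(b) $(k+1)(\varphi-q^*)\ge(k-i)\rho^kq^*$.*

*Proof.* Multiplying weights on $\{0,\dots,k-1\}$ by a nonincreasing $f\ge0$ cannot reduce the share of the total carried by $\{s<i\}$. This is because $f\ge f(i-1)$ on that set and $f\le f(i-1)$ off it.

(a) For $y>1$, only terms with $m\ge r$ occur in (3). Each is nondecreasing in $t\le n-1$. Indeed, it vanishes for $t<m$, and for $t>m$ the ratio of its values at $t$ and $t-1$ is $t\rho/(t-m)$, which is at least $1$ since $t\epsilon\le r\le m$. So (3) is nonincreasing in $s$. Multiplying the weights $\rho^s$, whose share is $q^*$, by (3) gives weights whose share is $q_y$.

(b) Consider the three weights
$$\rho^s\Pr\{Y>1\mid S=s\},\qquad \rho^s-\rho^k,\qquad k-s .$$
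We claim that the ratio of each to the next is nonincreasing in $s$. The second ratio is $\epsilon$ times the average of $\rho^s,\dots,\rho^{k-1}$, so the claim holds for it.

For the first ratio, put $u=k-s$. Extend the first round by fictitious independent trials, and let $G_1,G_2,\dots$ count the receptions between successive erasures, starting from the first erasure. Then $Y>1$ exactly when $G_1+\dots+G_r<u$. With $G=G_2+\dots+G_r$, the ratio is
$$\frac{\mathbb E\big[(1-\rho^{u-G})^+\big]}{1-\rho^u}
=\mathbb E\Big[\Big(1-(\rho^{-G}-1)\frac{\rho^u}{1-\rho^u}\Big)^{+}\Big].$$
This is nondecreasing in $u$, which proves the claim.

Comparing the three shares gives
$$\varphi\ \ge\ \psi:=\frac{\alpha_i-i\epsilon\rho^k}{\alpha_k-k\epsilon\rho^k}\ \ge\ \frac{i(2k+1-i)}{k(k+1)} .$$
Since $\alpha_i\le i\epsilon$, it follows that
$$\alpha_k\psi-\alpha_i=\epsilon\rho^k(k\psi-i)\ \ge\ \epsilon\rho^k\,\frac{i(k-i)}{k+1}\ \ge\ \frac{(k-i)\rho^k\alpha_i}{k+1}.$$
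Divide by $\alpha_k$ and use $\varphi\ge\psi$. ∎

We now show that $\mathbb E[X_i\mid Z,V]\ge\mathbb E_{\mu^*}[W_i\mid Z,V]$.

### A. Case 1: $Z>1$

We have $X_i\ge W_i$ and
$$\mathbb E[W_i\mid Z,V]=A_i+\sum_{y\ge Z}p_Y(y)\,q_y\,(c_y-A_i).$$
Under $\mu^*$ the same expression holds with $q^*$ in place of $q_y$. Since $c_y\ge c_Z\ge A_i$, Lemma 2(a) gives the comparison.

### B. Case 2: $Z=1$

Put $g=k+1-i$. For $y>1$ put $H_y=c_y-k$, and note that $H_y\ge r+T>r+n-1\ge k+1$.

A retransmission takes at least one slot, so $X_i\ge c_Y+1$ when $S<i$ and $Y>1$. Together with (1) and $\Pr\{S<i\}=\alpha_i$, this gives
$$\mathbb E[X_i-i\mid Z=1]\ \ge\ \alpha_ig+\sum_{y>1}p_Y(y)\,q_yH_y .$$
On the other hand, using $q^*-\alpha_i=\rho^kq^*$,
$$\begin{aligned}
\mathbb E_{\mu^*}[W_i-i\mid Z=1]&=\alpha_ig+\sum_{y>1}p_Y(y)\big(q^*(H_y+g-1)-\alpha_ig\big)\\
&\le\alpha_ig+\sum_{y>1}p_Y(y)\big(q^*H_y+(k-i)\rho^kq^*\big).
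\end{aligned}$$
Subtract, and use Lemma 2(a) to replace $H_y$ by $k+1$. The difference is at least
$$\Pr\{Y>1\}\,\big((k+1)(\varphi-q^*)-(k-i)\rho^kq^*\big),$$
which is nonnegative by Lemma 2(b).

Averaging the two cases over $Z$, $V$ and $i$ proves the following.

**Theorem 3.** *In the model of Section III, suppose that $R\ge1/(1-\epsilon)$ and that each retransmitted packet takes one slot. Then $\mathbb E[D]\ge L(\mu^*)$. That is, the bound of [1, Theorem 4] holds as printed under independent erasures.*

## VIII. Counterexamples

Neither hypothesis of Theorem 3 can simply be dropped.

### A. No Redundancy

Take $k=n=7$ and $T=7$, so that $N=1$. Let retransmitted packets take one slot each, count all predecessors, and let $\epsilon\to0$.

A single erasure among packets $1,\dots,i$ of the observed generation gives $X_i=15$. A single erasure in the preceding generation gives $X_i=8$. A single erasure anywhere else leaves $X_i=i$.

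Patterns with more erasures contribute $O(\epsilon^2)$. Indeed, let $M_j$ be the total number of erasures, over all rounds, of the $j$th predecessor, with $j=0$ for the observed generation. That generation is complete by slot $7+8M_j-7j$, and $\Pr\{M_j\ge m\}\le(7\epsilon)^m$. Hence
$$\frac{\mathbb E[D]-t_p}{t_s}=1+\frac{\epsilon}{7}\sum_{i=1}^7\big(i(15-i)+7(8-i)\big)+O(\epsilon^2)=1+68\epsilon+O(\epsilon^2).$$
In $L(\mu^*)$, only the terms $(y,z)=(1,1),(2,1),(1,2)$ matter to first order. They give
$$\frac{L(\mu^*)-t_p}{t_s}=1+\frac{\epsilon}{7}\sum_{i=1}^7\big(i(8-i)+i(14-i)+7(7-i)\big)+O(\epsilon^2)=1+69\epsilon+O(\epsilon^2).$$
So the printed bound exceeds the expected delay for all sufficiently small $\epsilon>0$.

### B. Instantaneous Retransmissions

Now let the two idealizations of [1] define the system, so that retransmissions take no time and only $N$ predecessors can block. Take $k=1$, $n=2$, $T=2$ and $\epsilon\le\frac12$. Then $N=1$ and $R\ge1/\rho$.

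Here $c_y=2y$ for all $y$, and $X_1=W_1$ in every outcome. For $y>1$, both the true and the prescribed law put $S=0$. For $y=1$, the true probability of $S=0$ is $\epsilon/(1+\epsilon)$, whereas (2) assigns it $\epsilon$. Therefore
$$L(\mu^*)-\mathbb E[D]=(1-\epsilon^2)^2\,\frac{\epsilon^2}{1+\epsilon}\,t_s>0 .$$

## IX. Conclusion

The four formulas in the delay bound of [1] are conditional means of the single pathwise bound (4). This proves the theorem for all parameters under the first-loss law prescribed there, and gives a corrected bound for all parameters under independent erasures. Under independent erasures the printed bound can fail without redundancy. It is valid when $R\ge1/(1-\epsilon)$ and retransmitted packets take one slot each.

## References

[1] J. Cloud, D. Leith, and M. Médard, "In-order delivery delay of transport layer coding," arXiv:1408.1440, 2014.

[2] J. Cloud, D. Leith, and M. Médard, "A coded generalization of selective repeat ARQ," in *Proc. IEEE INFOCOM*, 2015.

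[3] Z. Rosberg and N. Shacham, "Resequencing delay and buffer occupancy under the selective-repeat ARQ," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[4] Y. Xia and D. Tse, "Analysis on packet resequencing for reliable network protocols," in *Proc. IEEE INFOCOM*, 2003.

[5] M. Ghaderi and D. Towsley, "On the scalability of reliable data transfer in high speed networks," arXiv:1307.7164, 2013.

[6] M. Karzand, D. J. Leith, J. Cloud, and M. Médard, "FEC for lower in-order delivery delay in packet networks," arXiv:1509.00167, 2015.

[7] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.
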